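# A short convergence proof for a monotone projection algorithm, with a correction to its equilibrium step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Cho stated a strong convergence theorem for arbitrary families of monotone equilibrium problems and closed, uniformly asymptotically regular mappings that are asymptotically quasi-$\phi$-nonexpansive in the intermediate sense. A common solution is assumed to exist, the space is reflexive, strictly convex and smooth, and both the space and its dual have the Kadec–Klee property. We give a short proof from one minimization lemma and one inequality. The auxiliary equilibrium problems are posed on the original constraint set, as Zhang and Cho's own proof requires. Their printed statement poses them on the shrinking sets. We show that this literal version is false in the plane, and prove it under an additional condition on the bifunctions.

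*Keywords:* Equilibrium problem, fixed point, generalized projection, Kadec–Klee property, shrinking projection method.

*2020 MSC:* 47J25, 47H09.

## 1. Introduction and Preliminaries

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. The equilibrium problem for $G:C\times C\to\mathbb R$, as formulated by Blum and Oettli [3], asks for a point of
$$Sol(G)=\{x\in C: G(x,y)\ge0\ \text{ for all } y\in C\}.$$
The usual conditions on $G$ are that, for all $x,y,z\in C$:

(R-1) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(R-2) $G(x,y)+G(y,x)\le0$;

(R-3) $G(x,\cdot)$ is convex and weakly lower semicontinuous;

(R-4) $G(x,x)=0$.

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A space has the Kadec–Klee property (KKP) if $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ together imply $z_n\to z$. Our standing assumption is:

(H) $E$ is reflexive, strictly convex and smooth, and $E$ and $E^*$ have the KKP.

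Then $E^*$ is also reflexive and strictly convex. For each $x\in E$ there is exactly one $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Following Alber [1], for $x,y\in E$ and $f\in E^*$ put
$$V(x,f)=\|x\|^2-2\langle x,f\rangle+\|f\|^2,\qquad \phi(x,y)=V(x,Jy).$$
The function $V$ is norm continuous, and
$$V(x,f)\ge(\|x\|-\|f\|)^2,\qquad V(x,Jx)=0. \tag{1.1}$$
When $\phi(\cdot,x)$ has exactly one minimizer on a set $K$, that point is the generalized projection $\Pi_Kx$.

Let $T:C\to C$ have fixed point set $Fix(T)$. We call $T$:

- *closed* if $z_n\to z$ and $Tz_n\to y$ imply $Tz=y$;
- *uniformly asymptotically regular* if $\sup_{x\in B}\|T^{n+1}x-T^nx\|\to0$ for each bounded $B\subset C$;
- *quasi-$\phi$-nonexpansive* if $Fix(T)\ne\emptyset$ and $\phi(w,Tx)\le\phi(w,x)$ for all $w\in Fix(T)$ and $x\in C$;
- *asymptotically quasi-$\phi$-nonexpansive in the intermediate sense* (Qin and Wang [10]) if $Fix(T)\neq\emptyset$ and
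$$\xi_n(T):=\max\Big\{0,\sup_{w\in Fix(T),\,x\in C}\big(\phi(w,T^nx)-\phi(w,x)\big)\Big\}\to0 .$$

Zhang and Cho [14, Theorem 2.1] approximate common solutions of equilibrium problems and fixed point problems for the last class. Their algorithm is a form of the shrinking projection method of Takahashi, Takeuchi and Kubota [11].

*Remark 1.1.* The statement in [14] needs a correction. It imposes inequality (2.2) below only for $y$ in the shrinking set $C_n$, with $u_{(n,i)}\in C_n$. The proof there, however, identifies $u_{(n,i)}$ with a value of the resolvent on $C$, and uses the limiting inequality at arbitrary points of $C$. Read literally, the statement is false (Example 2.4). Theorem 2.1 is the version with $y\in C$. It allows any $u_{(n,i)}\in C$, and keeps the conclusion and all the other hypotheses. Proposition 2.5 treats the printed rule.

*Remark 1.2.* The proof in [14] rests on quoted lemmas about projections, resolvents and fixed point sets, and runs a weak compactness argument three times. The shortest earlier approach to such theorems that we know is that of Kimura and Takahashi [7]; see [8] for a related result with equilibrium problems. It obtains convergence of the iterates from a theorem on projections onto Mosco convergent sets [4, 13]. The continuity of $J$ and the convergence of the auxiliary sequences remain separate ingredients.

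Lemma 1.3 below is the nested case of the projection theorem of [4], with the functional allowed to vary. Our simplification is that in this form it applies to both $E$ and $E^*$ and supplies all three ingredients, as well as the existence of the projections. Weak compactness is therefore used only once. We need no variational characterization of $\Pi_K$, no mapping properties of resolvents, and no proof that $Fix(T)$ or $Sol(G)$ is closed or convex.

**Lemma 1.3.** *Let $X$ be a reflexive, strictly convex Banach space with the KKP, and define $V$ on $X\times X^*$ as above. Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $X$ with nonempty intersection $K$. Let $f\in X^*$ and $m=\inf_K V(\cdot,f)$. Then $m$ is attained at exactly one point $p\in K$, and*
$$z_n\in K_n,\quad f_n\to f,\quad \limsup_n V(z_n,f_n)\le m\qquad\Longrightarrow\qquad z_n\to p .$$

*Proof.* Take any sequences as on the left. At least one such pair exists, namely a minimizing sequence in $K$ with $f_n=f$. By the inequality in (1.1), $\{z_n\}$ is bounded, so each subsequence has a further subsequence $z_{n_k}\rightharpoonup z$. The sets $K_n$ are nested and weakly closed, so $z\in K$, and hence
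$$\limsup_k V(z_{n_k},f_{n_k})\le m\le V(z,f).$$
Since $\langle z_{n_k},f_{n_k}\rangle\to\langle z,f\rangle$ and $\|f_{n_k}\|\to\|f\|$, this gives $\limsup_k\|z_{n_k}\|\le\|z\|$. Weak lower semicontinuity of the norm and the KKP yield $z_{n_k}\to z$, and then $V(z,f)=m$. The strictly convex function $V(\cdot,f)$ has at most one minimizer on $K$. Thus $z$ is the same point $p$ for all subsequences, and $z_n\to p$. $\square$

In particular, $\Pi_K$ is defined for every nonempty closed convex $K\subset E$. The next statement combines the classical continuity of $J$ with a familiar substitute for a lemma of Kamimura and Takahashi [6] on uniformly convex spaces.

**Corollary 1.4.** *Under* (H), *$J$ and $\phi$ are norm continuous, and*
$$z_n\to p,\quad\phi(z_n,y_n)\to0\qquad\Longrightarrow\qquad y_n\to p. \tag{1.2}$$

*Proof.* By (1.1), $p$ minimizes $V(\cdot,Jp)$ and $Jp$ minimizes $V(p,\cdot)$, both with value $0$. Apply Lemma 1.3 with $K_n=X=E$, and then with $K_n=X=E^*$ and $X^*=E$. It shows that whenever $V(z_n,f_n)\to0$,
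$$f_n\to Jp\iff z_n\to p .$$
The choice $f_n=Jz_n$ shows that, for any sequence, $z_n\to p$ if and only if $Jz_n\to Jp$. So $J$ and $\phi$ are continuous. In (1.2), the choice $f_n=Jy_n$ gives $Jy_n\to Jp$, and hence $y_n\to p$. $\square$

## 2. Main results

**Theorem 2.1.** *Let $E$ satisfy* (H), *let $C\subset E$ be closed and convex, and let $\Lambda$ be any nonempty index set. For each $i\in\Lambda$, let $G_i:C\times C\to\mathbb R$ satisfy* (R-1)–(R-4), *and let $T_i:C\to C$ be closed, uniformly asymptotically regular and asymptotically quasi-$\phi$-nonexpansive in the intermediate sense. Suppose that*
$$F:=\bigcap_{i\in\Lambda}\big(Fix(T_i)\cap Sol(G_i)\big)\ne\emptyset .$$
*Given $x_0\in E$ and numbers $r_{(n,i)}\ge a_i>0$, let*
$$\begin{cases}
C_{(1,i)}=C_1=C,\qquad x_1=\Pi_Cx_0,\\
C_{(n+1,i)}=\{z\in C_{(n,i)}:\phi(z,u_{(n,i)})\le\phi(z,x_n)+\xi_n(T_i)\},\\
C_{n+1}=\bigcap_{i\in\Lambda}C_{(n+1,i)},\qquad x_{n+1}=\Pi_{C_{n+1}}x_1,
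\end{cases}\tag{2.1}$$
*where $u_{(n,i)}\in C$ satisfies*
$$r_{(n,i)}G_i(u_{(n,i)},y)\ge\langle u_{(n,i)}-y,\,Ju_{(n,i)}-JT_i^nx_n\rangle\qquad\text{for all }y\in C. \tag{2.2}$$
*Then all the projections in* (2.1) *exist, as does $\Pi_Fx_1$, and $x_n\to\Pi_Fx_1$.*

*Proof.* We treat one arbitrary index $i$ at a time. Write $T,G,u_n,r_n,\xi_n$ for the corresponding objects, and put $v_n=T^nx_n$.

*Step 1: $\{x_n\}$ is defined and converges.* Suppose that $C_n$ is closed and convex and contains $F$, as is true for $n=1$. Then $x_n$ is defined. By (R-2), (2.2) and the definition of $\phi$, for all $y\in C$,
$$2r_nG(y,u_n)\le2\langle y-u_n,Ju_n-Jv_n\rangle=\phi(y,v_n)-\phi(y,u_n)-\phi(u_n,v_n). \tag{2.3}$$
For $y=w\in F$ the left side is nonnegative, so
$$\phi(w,u_n)+\phi(u_n,v_n)\le\phi(w,v_n)\le\phi(w,x_n)+\xi_n. \tag{2.4}$$
As $i$ is arbitrary, $F\subset C_{n+1}$. The function $z\mapsto\phi(z,u_n)-\phi(z,x_n)$ is continuous and affine, so $C_{n+1}$ is closed and convex. (If $\xi_n=\infty$, the new constraint is vacuous.) This completes the induction.

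Put $D=\bigcap_nC_n\supset F$ and $p=\Pi_Dx_1$. Since $p\in C_n$, we have $\phi(x_n,x_1)\le\phi(p,x_1)$. Lemma 1.3 with $K_n=C_n$ and $f_n=f=Jx_1$ gives $x_n\to p$.

*Step 2: $u_n\to p$ and $v_n\to p$.* Since $p\in C_{(n+1,i)}$ and $\phi$ is continuous,
$$\phi(p,u_n)\le\phi(p,x_n)+\xi_n\to0,$$
so $u_n\to p$ by (1.2). For a fixed $w\in F$, (2.4) now gives
$$\phi(u_n,v_n)\le\phi(w,x_n)-\phi(w,u_n)+\xi_n\to0,$$
so $v_n\to p$ by (1.2).

*Step 3: $p=\Pi_Fx_1$.* Asymptotic regularity on the bounded set $\{x_n\}$ gives $Tv_n-v_n\to0$. Hence $Tv_n\to p$, and $Tp=p$ because $T$ is closed.

The right side of (2.3) tends to $0$, and $r_n\ge a_i>0$. By (R-3), $G(y,p)\le0$ for all $y\in C$. We reverse the arguments by Minty's device [9] (see also [3]). For $y\in C$, $0<t<1$ and $y_t=ty+(1-t)p$, (R-4) and (R-3) give
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,p)\le tG(y_t,y).$$
Dividing by $t$ and using (R-1), we get $G(p,y)\ge0$.

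Since $p$ does not depend on $i$, we have $p\in F\subset D$. As the unique minimizer of $\phi(\cdot,x_1)$ on $D$, it is also the unique minimizer on $F$. $\square$

*Remark 2.2.* As in the statement of [14], the points $u_{(n,i)}$ are part of the data, so the proof uses no existence theorem for them. They can always be chosen. Indeed, let $C$ be a nonempty closed convex subset of a reflexive, strictly convex, smooth space $E$, and let $G$ satisfy (R-1)–(R-4). Then for each $r>0$ and $v\in E$ there is $u\in C$ with $rG(u,y)\ge\langle u-y,Ju-Jv\rangle$ for all $y\in C$ [3, 12].

The first inequality in (2.4) is the resolvent estimate of Takahashi and Zembayashi [12]. Keeping the term $G(y,u_n)$ in (2.3) lets the same line serve in Step 3. Testing the constraints at the limit point, and identifying that point by minimality, are also known devices; see, for example, [2].

The proof also covers the quasi-$\phi$-nonexpansive case without asymptotic regularity.

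**Corollary 2.3.** *In Theorem 2.1, assume of each $T_i$ only that it is closed and quasi-$\phi$-nonexpansive. Replace $T_i^nx_n$ by $T_ix_n$ and $\xi_n(T_i)$ by $0$, and keep the other hypotheses. Then $x_n\to\Pi_Fx_1$.*

*Proof.* Use the same proof with $v_n=Tx_n$. The equality $Tp=p$ now follows directly from $x_n\to p$, $Tx_n\to p$ and closedness. $\square$

Taking $T_i=I$, or taking $E$ to be a Hilbert space, gives the remaining corollaries of [14], with the correction of Remark 1.1.

We now turn to the rule printed in [14]:
$$u_{(n,i)}\in C_n,\ \text{ and the inequality in (2.2) holds for all }y\in C_n. \tag{2.5}$$

**Example 2.4.** *Theorem 2.1 fails if* (2.2) *is replaced by* (2.5).

Let $E=C=\mathbb R^2$ with the Euclidean norm, $\Lambda=\{1,2\}$ and $r_{(n,i)}=1$. With $A(s,t)=(-t,s)$, put
$$T_1(s,t)=(s,|t|),\quad G_1=0,\qquad T_2=I,\quad G_2(x,y)=\langle Ax,y-x\rangle=\langle Ax,y\rangle .$$
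Both mappings are nonexpansive and idempotent and fix $0$, so they satisfy the hypotheses with $\xi_n(T_i)=0$. Both bifunctions are bilinear and antisymmetric, so they satisfy (R-1)–(R-4). Since $Sol(G_2)=\{0\}$, we have $F=\{0\}$. Rule (2.5) has at most one solution: if $u$ and $u'$ are two, testing each against the other and adding gives $\|u-u'\|^2\le0$.

Start at $x_0=x_1=(1,-3)$. Since $C_1=\mathbb R^2$,
$$u_{(1,1)}=T_1x_1=(1,3),\qquad u_{(1,2)}=(I+A)^{-1}x_1=(-1,-2),$$
and therefore
$$C_2=\{(s,t):t\ge0,\ 4s-2t\le5\}.$$
The point $q=(1,0)$ is the nearest point to $x_1$ in the half-plane $t\ge0$, and it lies in $C_2$. Hence $x_2=q$.

Suppose that $C_n=C_2$ and $x_n=q$. Then $T_i^nq=q$ for both $i$, while $G_1=0$ and $G_2(q,(s,t))=t\ge0$ on $C_n$. So $u_{(n,1)}=u_{(n,2)}=q$ satisfy (2.5), which gives $C_{n+1}=C_n$ and $x_{n+1}=q$. Thus $x_n=(1,0)$ for all $n\ge2$, whereas $\Pi_Fx_1=(0,0)$.

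The following part of the conclusion survives under the printed rule.

**Proposition 2.5.** *Assume the hypotheses of Theorem 2.1 with* (2.5) *in place of* (2.2), *and put $D=\bigcap_nC_n$. Then $F\subset D$ and $x_n\to p=\Pi_Dx_1$. For every $i$, we have $T_ip=p$ and $G_i(p,y)\ge0$ for all $y\in D$. Moreover, $p=\Pi_Fx_1$ if each $G_i$ satisfies*
$$w\in Sol(G_i),\quad x\in C,\quad G_i(x,w)\ge0\qquad\Longrightarrow\qquad x\in Sol(G_i). \tag{2.6}$$

*Proof.* Inequality (2.3) now holds for $y\in C_n$. Step 1 uses it only at points of $F$, which lie in $C_n$ by the induction hypothesis. So Steps 1 and 2, and the proof that $T_ip=p$, are unchanged. The set $D$ is convex, contains $p$ and lies in every $C_n$. The equilibrium argument of Step 3 therefore applies with $D$ in place of $C$, and gives $G_i(p,y)\ge0$ for $y\in D$.

If (2.6) holds, take $y\in F$ to obtain $p\in Sol(G_i)$ for every $i$. Then $p\in F\subset D$, so $p=\Pi_Fx_1$. $\square$

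Condition (2.6) is of paramonotone type (cf. [5]). It holds when (R-2) is strict for $x\ne y$, since its premises then force $x=w$. It also holds for minimization problems, where $G_i(x,y)=h_i(y)-h_i(x)$.
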